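# Data Requirements of Safe Stabilizing Controllers under Uncertainty: A Sharp Superexponential Bound for Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much data is needed before the second-order cone constraints (SOCCs) that encode robust safety and stability become feasible. We consider a chain of $n$ integrators known only through noiseless samples and a fixed, non-tight Lipschitz bound. We show that certifying the invariance of a time-invariant compact convex set with nonempty interior takes at least $2^{n^2/2-o(n^2)}$ samples, however the set, the barrier function and the sample locations are chosen. An explicit ellipsoid attains this exponent and also yields stabilization to a fixed scaled copy of itself. In contrast, $n^{O(n)}$ samples suffice with time-periodic ellipsoids and, for safety alone, with a time-invariant nonconvex set.

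## 1. Introduction

When a model is learned from data, the inequalities defining control Lyapunov functions (CLFs) and control barrier functions (CBFs) must be tightened to account for the estimation error. The tightened inequalities are SOCCs, and they can be infeasible when data are scarce. One can respond with sharper feasibility tests, better certificates or better sample placement. We determine the limit of all three for convex safe sets of the integrator chain.

*Literature Review:* The SOCCs studied here are due to Long et al. (2022), and Castañeda et al. (2021) derive Gaussian process counterparts. Mestres and Cortés (2023) prove that the CLF and CBF SOCCs are compatible when the errors are small relative to the margins of the certificates. Their simulations obtain the errors from nearest-neighbor interpolation and Lipschitz constants, and they leave open the description of compatibility in terms of data. Mestres et al. (2023) give sufficient sample sizes for a distributionally robust variant. Other sample-based constructions of invariant sets and certificates appear in (Korda, 2019) and in the survey (Samari et al., 2026).

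The closest lower bounds known to us are exponential in the dimension. Tsiamis et al. (2022) and Zeng et al. (2023) prove such bounds for learning to stabilize noisy linear systems with chain structure. Koochakzadeh and Makin (2026) study Lyapunov-based control with a fixed library of certificates, where the dimension enters through a packing of exponentially many directions. These works use different observation models. We know of no earlier bound of order $2^{cn^2}$ for certifying invariance.

The mechanism behind our bound is related to the peaking phenomenon (Sussmann and Kokotović, 1991) and to the ill-conditioning of positive definite Hankel matrices (Beckermann, 2000). That periodic controllers can outperform time-invariant ones in robustness goes back at least to Khargonekar et al. (1985).

*Statement of Contributions:* We consider the chain of $n$ integrators under the data model of (Mestres and Cortés, 2023, Section 6), with a fixed Lipschitz bound larger than the true constant. Our first contribution is a lower bound. If the safety SOCC is feasible on the boundary of a compact convex set with nonempty interior, then the number $N$ of samples satisfies
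$$\log_2N\ \ge\ n^2/2-O(n^{5/3}\log n).$$
The bound involves no accuracy parameter and does not depend on the size or shape of the set. It also applies to any other method that certifies invariance of such a set from the same information.

Our second contribution is an explicit quadratic CLF-CBF pair whose SOCCs are compatible, outside a fixed scaled copy of the safe set, with $\log_2N\le n^2/2+O(n\log n)$. The constant $1/2$ is therefore exact. Our third contribution shows that both time invariance and convexity are needed in the lower bound: dropping either one reduces the cost of certifying safety to $n^{O(n)}$.

## 2. Preliminaries

This section fixes notation, recalls the SOCCs and states three classical facts.

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_1,\dots,e_n$ for the standard basis, and $\preceq$ for the semidefinite order. Logarithms are in base 2. A *convex body* is a compact convex set with nonempty interior. We assume $n\ge2$. Constants implicit in $O(\cdot)$ depend only on the numbers $K_f,K_g$ introduced next.

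### 2.2 Safe Stabilization from Samples

Consider
$$\dot x=f(x)+g(x)u,\qquad f(x)=Ax=(x_2,\dots,x_n,0),\qquad g(x)=e_n. \tag{1}$$
The designer knows the values of $f$ and $g$ on a set $\mathcal D\subset\mathbb R^n$ of $N\ge1$ points. The designer also knows Lipschitz bounds $K_f>1$ and $K_g\ge0$, which are fixed independently of $n$. The true Lipschitz constants are $1$ and $0$. A model $(\tilde f,\tilde g)$ is *consistent* if it obeys these bounds and agrees with $(f,g)$ on $\mathcal D$.

Let $p(x)$ be a point of $\mathcal D$ nearest to $x$, and let $d(x)=\|x-p(x)\|$. The estimates and error bounds are
$$\hat f(x)=Ap(x),\qquad \hat g(x)=e_n,\qquad e_f(x)=K_fd(x),\qquad e_g(x)=K_gd(x).$$
For a CLF $V$ and a CBF $h$, both $C^1$ and exactly known, the worst-case SOCCs read
$$\langle\nabla V,\hat f+\hat gu\rangle+\|\nabla V\|(e_f+e_g|u|)\le-W, \tag{2a}$$
$$\langle\nabla h,\hat f+\hat gu\rangle-\|\nabla h\|(e_f+e_g|u|)\ge-\alpha(h). \tag{2b}$$
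Here $W$ is positive definite and $\alpha$ is of class $\mathcal K_\infty$. The constraints are *compatible* at $x$ if some $u$ satisfies both. The safe set is $\mathcal C=\{h\ge0\}$, and we require $\partial\mathcal C=\{h=0\}$ and $\nabla h\ne0$ on $\partial \mathcal C$. If $V$ and $h$ depend on time, then $\partial_tV$ and $\partial_th$ are added to the respective left-hand sides.

### 2.3 Classical Facts

**(F1)** (John; see Schneider, 2014.) For every norm $\omega$ on $\mathbb R^n$ there is an inner-product norm $\nu$ with $\omega\le\nu\le\sqrt n\,\omega$.

**(F2)** (Minkowski; see Schneider, 2014.) A convex body $K\subset\mathbb R^m$ with centroid $y_0$ contains $y_0+(K-K)/(m+1)$.

**(F3)** (Hardy; see Duren, 1970.) If $\beta(z)=\sum_k\beta_kz^k$ is holomorphic near the closed unit disc, then $\sum_{k\ge1}|\beta_k|\le\frac12\int_0^{2\pi}|\beta'(e^{i\theta})|\,d\theta$. For a Blaschke product with $j$ factors the integral equals $2\pi j$, so $\sum_{k\ge0}|\beta_k|\le1+\pi j$.

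## 3. Problem Statement

Fix $\rho\in(0,1/2]$. Let $N^*(n,\rho)$ be the least $N$ for which one can choose $\mathcal D$, $V$, $W$, $h$ and $\alpha$ so that

- $\mathcal C$ is a convex body with the origin in its interior, and
- the constraints (2) are compatible on $\mathcal C\setminus\rho\,\mathcal C$.

Excluding a neighborhood of the origin follows (Mestres and Cortés, 2023, Corollary 5.2). All choices may be tailored to the true system, so $N^*$ measures the most favorable case. We seek (i) the growth rate of $N^*$ in $n$, and (ii) certificates outside this class that need less data.

## 4. Data Needed for Feasibility of the Constraints

We call $\mathcal C$ *controlled invariant* for a model if, from each point of $\mathcal C$, some locally integrable input keeps the solution in $\mathcal C$.

**Theorem 4.1** *(Lower bound for convex sets):* Let $\mathcal C\subset\mathbb R^n$ be a convex body. Suppose that one of the following holds:

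(i) $\mathcal C$ is the safe set of $h$, and (2b) is feasible at every point of $\partial\mathcal C$;

(ii) $\mathcal C$ is a sublevel set of $V$ with $\nabla V\neq0$ on $\partial\mathcal C$, and (2a) is feasible at every point of $\partial\mathcal C$;

(iii) $\mathcal C$ is controlled invariant for every consistent model, with inputs that may depend on the model.

Then $\log N\ge n^2/2-O(n^{5/3}\log n)$.

The idea is that invariance forces the volume of $\mathcal C$ to be about $2^{n^2/2}$ times the $n$-th power of its smallest width, while the data must resolve that width. The second assertion can fail where the boundary is crossed at a high rate, which high gain can arrange. We therefore prove both assertions for projections of $\mathcal C$, and then show that high rates can be removed by discarding $o(n)$ dimensions.

### 4.1 The Margin Inequality

Let $\mathcal P_k$ be the space of real polynomials in $s$ of degree less than $k$. Identify $q\in\mathbb R^n$ with $\sum_iq_is^{i-1}\in\mathcal P_n$. Then $\langle q,Ax\rangle=\langle sq,x\rangle$ for $q\in\mathcal P_{n-1}$. Define
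$$F(q)=\operatorname*{arg\,max}_{x\in\mathcal C}\langle q,x\rangle,\qquad \omega(q)=\max_{x,x'\in\mathcal C}\langle q,x-x'\rangle .$$
The width $\omega$ is a norm whose dual unit ball is $\mathcal C-\mathcal C$. Let $\kappa=\min\{K_f-1,1\}$ and $T=1-s/n$.

**Lemma 4.2** *(Margin at boundary points without control authority):* Under any of (i)–(iii), for all $q\in\mathcal P_{n-1}$ and $x\in F(q)$,
$$\kappa\|q\|d(x)\le-\langle sq,x\rangle, \tag{3}$$
$$\omega(q)+\frac\kappa n\|q\|d(x)\le\omega(Tq). \tag{4}$$

*Proof.* Assume $q\neq0$. In cases (i) and (ii), $q$ is a positive multiple of $-\nabla h(x)$ or $\nabla V(x)$, respectively. Since $q_n=0$, feasibility gives $\langle q,Ap(x)\rangle+K_f\|q\|d(x)\le0$. As $\|A\|=1$, (3) follows.

In case (iii), the model $\tilde f(y)=Ay+\kappa d(y)q/\|q\|$, $\tilde g=e_n$, is consistent. Along its solutions, $\langle q,x(t)\rangle$ has the continuous derivative $\langle q,\tilde f(x(t))\rangle$, whatever the input. This derivative must be nonpositive at $x$, which is (3).

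Finally, take $x'\in F(-q)$. By (3), $\langle sq,x'\rangle\ge0$. Hence
$$\omega(Tq)\ge\langle Tq,x-x'\rangle\ge\omega(q)-\langle sq,x\rangle/n,$$
and (3) gives (4). ∎

From here on we use only (3) and (4). Let $\mathcal X=T\mathcal P_{n-1}$, the space of polynomials in $\mathcal P_n$ that vanish at $s=n$. Inequalities (3) and (4) are preserved when $\mathcal C$ and $\mathcal D$ are scaled by a common factor. We may therefore assume that
$$\omega(q)\ge\|q\|\quad\text{for all }q\in\mathcal X, \tag{5}$$
with equality at $Tq_0$ for some $q_0\in\mathcal P_{n-1}$ with $\|q_0\|=1$. By (4) and $sq_0=n(q_0-Tq_0)$,
$$\omega(q_0)\le\omega(Tq_0)\le2,\qquad\omega(sq_0)\le4n. \tag{6}$$

Fix $\nu$ as in (F1). The *principal widths* of a subspace $\mathcal S\subset\mathcal P_n$ are the square roots of the eigenvalues of the quadratic form $\nu^2|_{\mathcal S}$ relative to $\|\cdot\|^2$. Let $\Delta(\mathcal S)$ be their product. Equivalently, $\Delta(\mathcal S)$ is the ratio between the $\nu$-volume and the Euclidean volume of any parallelepiped spanning $\mathcal S$.

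### 4.2 Invariance Forces Large Volume

**Lemma 4.3** *(Reflection of zeros):* Let $\sigma_1,\dots,\sigma_j\in(0,1]$ and $\mu_i=1-\sigma_i/n$. If $a=r\prod_i(\sigma_i-s)\in\mathcal P_n$ for a polynomial $r$, then $b=r\prod_i(\sigma_i+\mu_is)$ satisfies $\omega(b)\le4n\,\omega(a)$.

*Proof.* Choose $x^0\in\mathcal C-\mathcal C$ with $\langle b,x^0\rangle=\omega(b)$. Given $x^k\in\mathcal C-\mathcal C$, the functional $Tq\mapsto\langle q,x^k\rangle$ has norm at most one on $(\mathcal X,\omega)$, by (4). The Hahn–Banach theorem provides $x^{k+1}\in\mathcal C-\mathcal C$ with
$$\langle Tq,x^{k+1}\rangle=\langle q,x^k\rangle\quad\text{for all }q\in\mathcal P_{n-1}.$$

Write $[q]$ for the sequence $(\langle q,x^k\rangle)_{k\ge0}$, which is bounded by $\omega(q)$. Let $E$ be the shift $(Ey)_k=y_{k+1}$ on bounded sequences. For $q\in\mathcal P_{n-1}$ we have $[q]=E[Tq]$, and so
$$[(T-\mu_i)q]=(1-\mu_iE)[Tq],\qquad[(1-\mu_iT)q]=(E-\mu_i)[Tq].$$
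Note that $n(T-\mu_i)=\sigma_i-s$ and $n(1-\mu_iT)=\sigma_i+\mu_is$. Also, $1-\mu_iE$ is invertible because $0<\mu_i<1$. Replacing one factor at a time gives
$$[b]=\beta(E)[a],\qquad\beta(z)=\prod_{i=1}^j\frac{z-\mu_i}{1-\mu_iz}.$$
The zeroth entry of this identity and (F3) yield $\omega(b)\le(1+\pi j)\,\omega(a)\le4n\,\omega(a)$. ∎

**Lemma 4.4** *(Volume of projections):* If $\mathcal S\subset\mathcal X$ has dimension $m=n-\ell\ge1$, then
$$\log\Delta(\mathcal S)\ge n^2/2-O(n\ell\log n).$$

*Proof.* Note that $\ell\ge1$. Set $\sigma_i=1-i/n^2$ for $1\le i\le n$. The evaluation map $M:q\mapsto(q(\sigma_i))_i$ has norm at most $n$, and $|\det M|=\prod_{i<j}|\sigma_i-\sigma_j|$.

Represent $M$ in an orthonormal basis whose first $m$ vectors span $\mathcal S$, and expand $\det M$ along the first $m$ columns. There are at most $n^\ell$ terms. Each complementary minor is at most $n^\ell$ in modulus, by Hadamard's inequality. Hence, for some set $J$ of $m$ indices, the map $M_J:\mathcal S\to\mathbb R^J$ satisfies
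$$|\det M_J|\ge n^{-2\ell}|\det M|\ge n^{-2\ell-2n\ell}\prod_{i<j,\ i,j\in J}|\sigma_i-\sigma_j|. \tag{7}$$
The last step uses that at most $n\ell$ pairs are not contained in $J$, and that every difference is at least $n^{-2}$.

Let $(\psi_j)_{j\in J}$ be the basis of $\mathcal S$ with $\psi_j(\sigma_i)=\delta_{ij}$ for $i\in J$. Its Euclidean volume is $1/|\det M_J|$. Orthogonalize it for $\nu$ in decreasing order of $j$. This gives $a_j\in\psi_j+\operatorname{span}\{\psi_i:i>j\}$ with
$$\Delta(\mathcal S)=|\det M_J|\prod_{j\in J}\nu(a_j). \tag{8}$$

The polynomial $a_j$ equals $1$ at $\sigma_j$ and vanishes at $\sigma_i$ for all $i\in J$ with $i<j$. Let $b_j$ be obtained by reflecting these zeros as in Lemma 4.3. It still vanishes at $s=n$, so (5) applies to it. Therefore
$$4n\,\nu(a_j)\ge\omega(b_j)\ge\|b_j\|\ge\frac{|b_j(\sigma_j)|}{\sqrt n}=\frac1{\sqrt n}\prod_{i\in J,\ i<j}\frac{\sigma_i+\mu_i\sigma_j}{|\sigma_i-\sigma_j|}.$$
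Every numerator is at least $2(1-1/n)^2$. When we substitute this bound and (7) into (8), the differences $|\sigma_i-\sigma_j|$ cancel:
$$\Delta(\mathcal S)\ge n^{-2\ell-2n\ell}\,(4n^{3/2})^{-m}\,\big(2(1-1/n)^2\big)^{m(m-1)/2}.$$
Taking logarithms proves the claim. ∎

### 4.3 The Data Cover Slow Projections

**Lemma 4.5** *(Covering):* Let $\mathcal S\subset\mathcal P_{n-1}$ be a subspace of dimension $m\ge1$ orthogonal to $q_0$. Suppose that $\omega(Tq)\le\Lambda\omega(q)$ on $\mathcal S$, where $\Lambda\ge1$. Then
$$\Delta(\mathcal S)\le N\,(12n^{7/2}\Lambda/\kappa)^m.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal S$. The body $G=\Pi\mathcal C-\Pi\mathcal C$ has support function $\omega|_{\mathcal S}$. By (F2), there is $y_0$ with $y_0+G/n\subset\Pi\mathcal C$.

Fix $y\in y_0+G/(2n)$, so that $y+G/(2n)\subset\Pi\mathcal C$. Let $x$ maximize $\langle q_0,\cdot\rangle$ over the points of $\mathcal C$ that project to $y$. The optimal value is a concave function on $\Pi\mathcal C$, so it has a supergradient $-q_1\in\mathcal S$ at the interior point $y$. Thus
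$$\langle q_1,\Pi x'-y\rangle\le\langle q_0,x-x'\rangle\quad\text{for all }x'\in\mathcal C.$$
This says that $x\in F(q_0+q_1)$. By (6), the right-hand side is at most $2$. Letting $\Pi x'$ range over $y+G/(2n)$ then gives $\omega(q_1)\le4n$.

Since $\|q_0+q_1\|\ge1$, inequalities (4) and (6) give
$$\kappa d(x)\le n\,\omega(Tq_0+Tq_1)\le n(2+4n\Lambda)\le6n^2\Lambda.$$
Hence the $N$ balls of radius $6n^2\Lambda/\kappa$ centered at $\Pi\mathcal D$ cover $y_0+G/(2n)$. The body $G$ contains the ellipsoid with support function $\nu/\sqrt n$, whose volume is $n^{-m/2}\Delta(\mathcal S)$ times that of the unit ball. Comparing volumes concludes the proof. ∎

To control $\Lambda$, we first need a crude bound that holds at arbitrarily high rates.

**Lemma 4.6** *(A priori bound on widths):* Every unit vector $v\in\mathcal P_{n-1}$ satisfies $\omega(v)\le96nN/\kappa$.

*Proof.* Let $\eta=\kappa/(8N)$ and $Z=\bigcup_{|\theta|\le\eta}F(q_0+\theta v)$. The map $\theta\mapsto F(q_0+\theta v)$ has a compact graph and nonempty convex values, so $Z$ is compact and connected. Let $R$ be its diameter. Let $\xi(x)=\langle sv,x\rangle$, which is 1-Lipschitz.

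Take $x'\in F(-q_0)$, so that $\langle sq_0,x'\rangle\ge0$. By (6), every $x\in\mathcal C$ satisfies $-\langle sq_0,x\rangle\le\langle sq_0,x'-x\rangle\le4n$. Since $\|q_0+\theta v\|\ge1/2$, (3) gives
$$0\le\kappa d(x)/2\le4n-\theta\xi(x)\quad\text{for }x\in F(q_0+\theta v),\ |\theta|\le\eta. \tag{9}$$

Pick $x_\pm\in F(q_0\pm\eta v)$. By (9), $\xi(x_+)\le4n/\eta$ and $\xi(x_-)\ge-4n/\eta$. The interval $\xi(Z)$ therefore meets $[-4n/\eta,4n/\eta]$, and so $|\xi|\le4n/\eta+R$ on $Z$. Using (9) again, $d\le2(8n+\eta R)/\kappa$ on $Z$.

A connected set covered by $N$ closed balls of radius $\delta$ has diameter at most $2N\delta$. Hence $R\le32nN/\kappa+R/2$, that is, $R\le64nN/\kappa$.

Finally, the optimality of $x_\pm$ and (6) give $\langle v,x-x_+\rangle\le2/\eta$ and $\langle v,x_--x\rangle\le2/\eta$ for all $x\in\mathcal C$. Thus $\omega(v)\le R+4/\eta\le96nN/\kappa$. ∎

### 4.4 Removing the Fast Directions

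Let $\mathcal Y=T\mathcal P_{n-2}$, which is contained in $\mathcal X\cap\mathcal P_{n-1}$.

**Lemma 4.7** *(Existence of slow subspaces):* Let $\mathcal U$ be a subspace with $\mathcal U\subset\mathcal Y$ and $T\mathcal U\subset\mathcal Y$, and let $1\le\ell\le\dim\mathcal U$. There is a subspace $\mathcal U'$ of codimension at most $\ell$ in $\mathcal U$ such that every nonzero subspace $\mathcal S\subset\mathcal U'$ satisfies
$$\log\Delta(\mathcal S)\le\log N+\frac{\dim\mathcal S}{\ell}\Big(\log\frac{\Delta(T\mathcal U)}{\Delta(\mathcal U)}+O(n\log n)\Big). \tag{10}$$

*Proof.* Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $T:(\mathcal U,\nu)\to(T\mathcal U,\nu)$. By (4) and (F1), $\sqrt n\,\tau_i\ge1$ for all $i$. The Euclidean norm of $T$ is at most $1+1/n$, so $\prod_i\tau_i\le3\Delta(T\mathcal U)/\Delta(\mathcal U)$. Hence $\Lambda=\sqrt n\,\tau_\ell$ satisfies
$$1\le\Lambda^\ell\le3n^{n/2}\,\Delta(T\mathcal U)/\Delta(\mathcal U).$$
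On the span of the right singular vectors of index at least $\ell$, we have $\omega(Tq)\le\tau_\ell\nu(q)\le\Lambda\omega(q)$. Let $\mathcal U'$ be the intersection of this span with $q_0^\perp$. Lemma 4.5 and $\ell\le n$ give (10). ∎

*Proof of Theorem 4.1.* We may assume that $n$ is large and that $\log N\le n^2$. Let $w_1\ge\dots\ge w_{n-2}$ be the principal widths of $\mathcal Y$. They are at least $1$ by (5), and $\log w_1=O(n^2)$ by Lemma 4.6. By Cauchy interlacing, every subspace $\mathcal U\subset\mathcal Y$ satisfies $1\le\Delta(\mathcal U)\le\Delta(\mathcal Y)$. If $\mathcal U$ has codimension one in $\mathcal Y$, then also $\Delta(\mathcal U)\ge\Delta(\mathcal Y)/w_1$.

*Step 1: a bound on $\Delta(\mathcal Y)$.* Apply Lemma 4.7 to $\mathcal U=T\mathcal P_{n-3}$, with any $\ell\ge1$ such that $2\ell+1\le n-2$. Here $\Delta(T\mathcal U)/\Delta(\mathcal U)\le w_1$.

The space $\mathcal U'$ has codimension at most $\ell+1$ in $\mathcal Y$. It therefore contains an $\ell$-dimensional subspace $\mathcal S$ of the span of the first $2\ell+1$ principal directions of $\mathcal Y$. By (10),
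$$\ell\log w_{2\ell+1}\le\log\Delta(\mathcal S)\le\log N+\log w_1+O(n\log n)=O(n^2).$$
By monotonicity, $\log w_i=O(n^2/i)$ for every $i$. Summing over $i$ gives $\log\Delta(\mathcal Y)=O(n^2\log n)$.

*Step 2: a large slow subspace.* Let $L=\lceil n^{2/3}\rceil$, and let $\mathcal U_j=T^j\mathcal P_{n-2-L}$ for $1\le j\le L+1$. All these spaces lie in $\mathcal Y$. The product of the $L$ ratios $\Delta(\mathcal U_{j+1})/\Delta(\mathcal U_j)$ telescopes and is at most $\Delta(\mathcal Y)$. So, for some $j\le L$,
$$\log\frac{\Delta(T\mathcal U_j)}{\Delta(\mathcal U_j)}\le O\Big(\frac{n^2\log n}L\Big).$$
Apply Lemma 4.7 to $\mathcal U_j$ with $\ell=L$, and take $\mathcal S=\mathcal U'$. Then $\dim\mathcal S\ge n-2L-2$. Combining Lemma 4.4 with (10),
$$\frac{n^2}2-O(nL\log n)\le\log\Delta(\mathcal S)\le\log N+O\Big(\frac{n^3\log n}{L^2}+\frac{n^2\log n}L\Big).$$
Each error term is $O(n^{5/3}\log n)$. ∎

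**Remark 4.8** *(Reach of the lower bound):* By case (i), no improvement of the feasibility tests in (Mestres and Cortés, 2023, Propositions 4.2 and 4.5) can succeed on all of $\partial\mathcal C$ with fewer samples. By case (iii), other estimators or constraint formulations do not help either. With fewer samples, some consistent model has a state in $\mathcal C$ from which every input leaves $\mathcal C$. The bound concerns the final data set, so it covers adaptive sampling. It does not cover online schemes that certify only the states they visit. •

## 5. Design of Certificates with Low Data Requirements

We first convert quadratic certificates into data sets. In this section $c_0=1+K_f+K_g$.

**Lemma 5.1** *(From ellipsoids to samples):* Let $\Sigma(t)\succeq I$ be $C^1$ and 1-periodic, and let $k(t,x)$ be continuous, 1-periodic in $t$ and linear in $x$. Both may be constant in $t$. Suppose that $V=x^T\Sigma(t)^{-1}x$ satisfies
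$$\partial_tV+\langle\nabla V,Ax+e_nk\rangle\le-2V/n.$$
Suppose also that there are matrices $\Sigma_1,\dots,\Sigma_M\succeq I$ with $\sqrt{\det\Sigma_i}\le\Theta$, such that for each $t$ we have $\Sigma(t)\preceq\Sigma_i$ for some $i$.

Choose $r>0$ so that $|k|\le1$ whenever $V\le r^2$. Set $h=r^2-V$, $W=V/n$ and $\alpha(h)=h/n$. Then there is a data set with
$$N\le M\,\Theta\,(32c_0n)^n\lceil\log(1/\rho)\rceil$$
for which $u=k(t,x)$ satisfies both constraints (2) strictly whenever $\rho^2r^2\le V\le r^2$.

*Proof.* We have $\|\nabla V\|\le2\sqrt V$ and $\|\hat f-f\|\le d$. So for $V\le r^2$, the left-hand side of (2a) at $u=k$ is at most $-2V/n+2c_0d\sqrt V$. If $0<V\le r^2$ and $d\le\sqrt V/(4c_0n)$, this is at most $-3V/(2n)$, and (2a) holds strictly. The left-hand side of (2b) is the negative of that of (2a), so (2b) holds strictly as well.

Let $r_j=2^{-j}r$ for $0\le j<\lceil\log(1/\rho)\rceil$. Every state with $r_j/2\le\sqrt V\le r_j$ lies in one of the ellipsoids $\mathcal E_{ij}=\{x:x^T\Sigma_i^{-1}x\le r_j^2\}$. In each $\mathcal E_{ij}$, take a maximal $\delta_j$-separated set, where $\delta_j=r_j/(8c_0n)$. The open balls of radius $\delta_j/2$ about its points are disjoint, and they lie in $2\mathcal E_{ij}$ because $\Sigma_i\succeq I$. So the set has at most $\Theta(32c_0n)^n$ points. The union of these sets gives the required bound on $d$. ∎

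In this situation, for every consistent model, the closed-loop solutions starting in $\{V\le r^2\}$ stay there and enter $\{V\le\rho^2r^2\}$ in finite time.

The next construction uses the polynomial basis associated with Krawtchouk matrices and the Cayley transform.

**Proposition 5.2** *(An ellipsoid attaining the lower bound):* For $0\le j<n$, let
$$\phi_j(s)=2^{1-n}\big(1+\tfrac1n+s\big)^j\big(1-\tfrac1n-s\big)^{n-1-j},\qquad V(x)=\frac1{4n}\sum_{j=0}^{n-1}\langle\phi_j,x\rangle^2.$$
With a suitable time-invariant linear feedback, $V$ satisfies the hypotheses of Lemma 5.1 with $M=1$ and $\Theta=(4n)^{n/2}\,2^{n(n-1)/2}$.

*Proof.* Let $\Phi$ be the matrix with columns $\phi_j$, so that $\Sigma^{-1}=\Phi\Phi^T/(4n)$. The absolute values of the coefficients of $\phi_j$ sum to at most $(1+\frac1{2n})^{n-1}\le2$. Hence $\Sigma^{-1}\preceq I$.

The coefficient matrix of the two linear factors has determinant $-2$. Up to the scalar $2^{1-n}$ and the order of its columns, $\Phi$ is the $(n-1)$-st symmetric power of that matrix. Thus
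$$|\det\Phi|=2^{-n(n-1)}\,2^{n(n-1)/2}=2^{-n(n-1)/2},$$
which gives the value of $\Theta$.

Let $z_j=\langle\phi_j,x\rangle$. For $j\le n-2$, we have $\phi_j+\phi_{j+1}\in\mathcal P_{n-1}$ and $(s+\frac1n)(\phi_j+\phi_{j+1})=\phi_{j+1}-\phi_j$. So along (1), for every input,
$$\Big(\frac d{dt}+\frac1n\Big)(z_j+z_{j+1})=z_{j+1}-z_j. \tag{11}$$
Define $z_n=(-1)^{n-1}z_0$. The coefficient of $s^{n-1}$ in $\phi_{n-1}+(-1)^{n-1}\phi_0$ is $2^{2-n}\neq0$. Hence a linear feedback makes (11) hold for $j=n-1$ as well.

Let $Q$ be the orthogonal matrix with $(Qz)_j=z_{j+1}$ for $0\le j<n$. Since $Q^n=(-1)^{n-1}I$, the number $-1$ is not an eigenvalue of $Q$. The closed loop is therefore
$$\dot z=-z/n+(I+Q)^{-1}(Q-I)z.$$
The matrix $(I+Q)^{-1}(Q-I)$ is skew-symmetric, so $\dot V=-2V/n$. ∎

Theorem 4.1, Lemma 5.1 and Proposition 5.2 together settle our first goal.

**Corollary 5.3** *(Sharp data requirement):* For each fixed $\rho\in(0,1/2]$,
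$$\lim_{n\to\infty}\frac{\log N^*(n,\rho)}{n^2}=\frac12.$$

A time-invariant ellipsoid must be long in many directions at once. With a clock, the controller can cancel one direction at a time.

**Proposition 5.4** *(Periodic ellipsoids need far less data):* There are $\Sigma(t)$ and $k(t,x)$ satisfying the hypotheses of Lemma 5.1 with $M,\Theta\le n^{O(n)}$. Consequently, $n^{O(n)}\log(1/\rho)$ samples make the time-periodic constraints (2) strictly compatible on $\{\rho^2r^2\le V\le r^2\}$.

*Proof.* Let $\chi$ equal $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $\chi'(t)$ proportional to $-t^{n+2}(1-t)^{n+2}$ on $[0,1]$. Then $\chi$ is nonincreasing and $C^{n+2}$, and its derivatives up to that order are bounded by $n^{O(n)}$. For $1\le j\le n$, define
$$y_j(t)=\frac{t^{j-1}}{(j-1)!}\,\chi\big(n(t-2)-j+1\big),\qquad\gamma_j=(y_j,\dot y_j,\dots,y_j^{(n-1)})^T,\qquad u_j=y_j^{(n)}.$$
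Then $\dot\gamma_j=A\gamma_j+e_nu_j$. Moreover, $\gamma_j(t)=e^{At}e_j$ for $t\le2+(j-1)/n$, and $\gamma_j(t)=0$ for $t\ge2+j/n$.

The weight $\beta(t)=e^{t+2}(1-\chi(t))$ vanishes for $t\le0$ and satisfies $\dot\beta\ge\beta\ge0$. Set
$$\Sigma(t)=\sum_{m\in\mathbb Z}\sum_{j=1}^n(\beta\gamma_j\gamma_j^T)(t-m),\qquad Y(t)=\sum_{m\in\mathbb Z}\sum_{j=1}^n(\beta u_j\gamma_j^T)(t-m).$$
Only the terms with $t-m\in(0,3)$ contribute. For each $t$, some $m$ has $\tau=t-m\in[1,2]$, and this $m$ contributes $e^{\tau+2}e^{A\tau}e^{A^T\tau}\succeq e^{2-\tau}I$. Thus $\Sigma\succeq I$.

Differentiating gives
$$\dot\Sigma\succeq\Sigma+A\Sigma+\Sigma A^T+e_nY+Y^Te_n^T.$$
Multiply on both sides by $\Sigma^{-1}x$. With $k=Y\Sigma^{-1}x$, we obtain
$$\partial_tV+\langle\nabla V,Ax+e_nk\rangle\le-V\le-2V/n. \tag{12}$$

At any time, every contributing vector $\gamma_j(t-m)$, with at most one exception, equals $e^{A(t-m)}e_j$ or $0$. Therefore $\Sigma(t)\preceq cI+vv^T$, where $c$ is an absolute constant and $v=v(t)$ satisfies $\|v\|\le n^{O(n)}$. It follows that $\det\Sigma(t)\le n^{O(n)}$.

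Finally, $\Sigma$ is $C^2$, and $\Sigma,\dot\Sigma,\ddot\Sigma$ have norm at most $n^{O(n)}$. So there is a grid of $n^{O(n)}$ times $t_i$ such that each $t$ satisfies $\Sigma(t)\preceq\Sigma(t_i)+I\preceq2\Sigma(t_i)$ for some $i$. Take $\Sigma_i=2\Sigma(t_i)$. ∎

The clock can be stored in the state, at the price of convexity. The resulting safe set is a tube around a periodic orbit, so the next statement concerns safety only.

**Corollary 5.5** *(Convexity cannot be dropped):* There are a time-invariant compact safe set $\mathcal C$ with nonempty interior, a function $h$ that is $C^1$ near $\mathcal C$, and $n^{O(n)}$ samples for which (2b) is strictly feasible on all of $\mathcal C$.

*Proof.* Take $\Sigma$, $V$ and $k$ from Proposition 5.4. Let $\zeta(t)$ be the solution of (1) with first component $\cos2\pi t$, and let $u_\zeta$ be its input. Then $\|\dot\zeta\|\ge1$ and $\|\zeta(t)-\zeta(t')\|\ge\operatorname{dist}(t-t',\mathbb Z)$. Let $H\geq2$, with $H\le n^{O(n)}$, bound the norms of $\Sigma$, $\zeta$ and their first two derivatives. For $R>0$, define
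$$\Psi(t,x)=V(t,x-R\zeta(t)),\qquad U(x)=\min_{t\in\mathbb R/\mathbb Z}\Psi(t,x).$$

Suppose $U(x)<2$. Every minimizer $t$ has $\|x-R\zeta(t)\|\le\sqrt{2H}$. So all minimizers lie within $2\sqrt{2H}/R$ of any one of them. On this interval $\|x-R\zeta(t)\|\le H^{O(1)}$, and hence
$$\partial_t^2\Psi\ge2R^2/H-RH^{O(1)}.$$
This is positive if $R$ is a large enough fixed power of $H$. The minimizer $t^*$ is then unique and nondegenerate. By the implicit function theorem, $U$ is $C^1$ on $\{U<2\}$, with $\nabla U(x)=\nabla_x\Psi(t^*,x)$ and $\partial_t\Psi(t^*,x)=0$.

Let $u(x)=Ru_\zeta(t^*)+k(t^*,x-R\zeta(t^*))$. By (12) and $\partial_t\Psi(t^*,x)=0$,
$$\langle\nabla U,Ax+e_nu(x)\rangle\le-U.$$
Also $\|\nabla U\|\le2$ on $\{U\le1\}$, and $\nabla U\ne0$ on $\{U=1\}$.

Set $h(x)=1-U(x/r)$ and $\alpha(h)=h$. Choose $r$ so small that the input $ru(x/r)$ has modulus at most one on $\mathcal C=\{h\ge0\}$. For this input, the left-hand side of (2b) is at least $1-h-2c_0d/r$. So (2b) holds strictly wherever $d\le r/(4c_0)$.

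On a fine enough grid of $n^{O(n)}$ times $t_i$, the set $\mathcal C/r$ is covered by the ellipsoids $\{x:\Psi(t_i,x)\le8\}$. The packing argument of Lemma 5.1 supplies $n^{O(n)}$ samples for each of them. ∎

## 6. Conclusions

For the integrator chain with a fixed non-tight Lipschitz bound, certifying a time-invariant convex safe set costs $2^{(1/2+o(1))n^2}$ samples in the best case. No choice of certificate, estimator or feasibility test lowers this exponent, and a quadratic CLF-CBF pair with linear feedback attains it. Time-periodic ellipsoids reduce the cost to $n^{O(n)}$, and so do nonconvex sets if only safety is required.

These bounds are asymptotic and are not informative for small $n$. They do not address smoother priors, such as those used with Gaussian processes. We do not know whether $n^{O(n)}$ is optimal for periodic certificates, or whether a smooth time-invariant CLF with nonconvex sublevel sets can achieve it.
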